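# CONVEX SETS DEFINED BY CONCAVE POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which compact convex sets $\mathbf K\subset\mathbb R^n$ with nonempty interior are defined by finitely many inequalities $g_j\ge0$, with polynomials $g_j$ that are concave on $\mathbb R^n$. The main case is $\mathbf K=\{h\le0\}$ with $\nabla h\ne0$ on $\{h=0\}$. Then $h$ has a nonzero convex polynomial multiple if and only if $h$ is quasi-elliptic and a condition on $\partial\mathbf K$ holds. The latter is automatic when the points of zero curvature form a set of dimension at most one, hence for $n\le3$. It fails for an explicit quartic in every dimension $n\ge4$. If $h$ has a positive definite leading form and $\partial\mathbf K$ has positive curvature, then one sos-concave polynomial defines $\mathbf K$. In that case $\mathbf K$ has a semidefinite representation with one moment matrix and one linear inequality.

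*Key words and phrases.* Convex sets; concave polynomials; semidefinite representation; sums of squares.

## 1. Introduction

The second half of Lasserre's paper [6] concerns compact sets
$$\mathbf K=\{x\in\mathbb R^n:\ g_j(x)\ge0,\ j=1,\dots,m\}\tag{1.1}$$
with nonempty interior, where the polynomials $g_j$ are *concave on $\mathbb R^n$*. For linear $f$, concavity makes the Karush–Kuhn–Tucker Lagrangian $L_f$ nonnegative on the whole space. If every $L_f$ is a sum of squares (s.o.s.), then $\mathbf K$ has the semidefinite representation (SDr)
$$\mathbf K=\{x:\ \exists y,\ M_r(y)\succeq0,\ L_y(g_j)\ge0\ \forall j,\ L_y(X_i)=x_i\ \forall i,\ y_0=1\},\tag{1.2}$$
where $M_r(y)$ is the moment matrix, $L_y(X^\alpha)=y_\alpha$, and $r=\max_j\lceil\deg g_j/2\rceil$ [6, Theorem 8]. Otherwise, a larger $r$ and one more inequality give arbitrarily close approximations [6, Theorem 11].

These hypotheses concern the polynomials, and a convex set may well be given by nonconcave ones; see [7]. We ask what they mean for the set: *which convex sets have a description (1.1) by concave polynomials?*

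The closest results known to us are the following.

- Under positive curvature hypotheses, Helton and Nie [3, §4] construct new defining polynomials that are strictly concave on $\mathbf K$, or locally.
- Smoothly bounded convex domains have *smooth* defining functions that are convex near the boundary, with no curvature hypothesis; see Herbig and McNeal [4].
- Kurdyka and Spodzieja [5] make a *positive* polynomial convex by multiplying it by $(1+\|X\|^2)^N$. This works on compact convex sets, and on $\mathbb R^n$ when the leading form is positive definite.

We need a polynomial that vanishes on a prescribed hypersurface, possibly with flat points, and is concave everywhere.

**Contribution.**

**I.** We give a necessary and sufficient condition, in every dimension, for a compact convex set with nonempty interior to have a concave description (Theorems 5 and 6). For a nonsingular boundary there are exactly two obstructions. One lies at infinity: the irreducible equation of the boundary must be quasi-elliptic. The other, condition (B) below, lies at the flat points.

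**II.** We prove that (B) holds whenever the flat points form a set of dimension at most one (Theorem 8). So for $n\le3$ only the obstruction at infinity remains. This is sharp: the smooth, strictly convex body
$$(x^2+y^2)^2+6(x^2+y^2)t^2+t^4+w^4\le(1+x/2)^4$$
in $\mathbb R^4$ cannot even be defined by polynomials that are concave on the body itself (Theorem 10). The reason is a non-real line in the Zariski closure of its flat points.

**III.** For a nonsingular equation with positive definite leading form and positive curvature, we construct one defining polynomial all of whose Lagrangians are s.o.s. (Theorem 12). Such sets were known to have a SDr [3]. We obtain the form (1.2) with $m=1$.

## 2. I. Sets with a concave description

### 2.1. Notation and definitions

Let $n\ge2$. A *convex body* is a compact convex set with nonempty interior. The letters $c,C$ denote positive constants that may change from line to line. We mostly work with the convex polynomials $p=-g$. A convex polynomial $p\ne0$ with $p\le0$ on a convex body is negative on its interior, and $\nabla p\neq0$ wherever $p=0$.

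**Definition 1.** A *concave description* of $\mathbf K$ is a representation (1.1) in which each $g_j$ is concave on $\mathbb R^n$.

Given positive weights for the variables, the *principal part* of a polynomial is the sum of its terms of largest weight.

**Definition 2.** A nonconstant polynomial is *quasi-elliptic* if, for some linear coordinates and some positive weights, its principal part vanishes only at the origin. It is *elliptic* if the weights can be taken equal.

Principal parts multiply, so nonconstant factors of a quasi-elliptic polynomial are quasi-elliptic.

Call $h\in\mathbb R[X]$ a *regular equation* of a convex body $\mathbf K$ if $\mathbf K=\{h\le0\}$ and $\nabla h\ne0$ on $\{h=0\}$. Then $\{h=0\}=\partial\mathbf K$. This set contains no segment, since it would then contain a line.

Place the origin in the interior of $\mathbf K$. Let $\mu$ be the gauge of $\mathbf K$, and put
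$$u:=\mu-1,\qquad D:=\langle\nabla h,X\rangle .$$
The function $\mu$ is convex, and it is analytic off the origin. On $\partial\mathbf K$ one has $D>0$ and $\nabla\mu=\nabla h/D$, and $\nabla\mu$ is injective there. For $x\neq0$ and $v\in\mathbb R^n$ write
$$a:=d\mu(v),\qquad b:=\nabla^2\mu(v,v)^{1/2},\qquad |v|_x:=(a^2+b^2)^{1/2}.$$

The *flat locus* $Z$ is the set of $x\in\partial\mathbf K$ where the seminorm $|\cdot|_x$ is degenerate, that is, where the Gaussian curvature vanishes. It is a real algebraic set, defined by $h$ and its bordered Hessian determinant. It misses the points of $\mathbf K$ farthest from the origin. As $\partial\mathbf K$ is a connected analytic manifold, $\dim Z\le n-2$.

For a function $F$ on $\partial\mathbf K$, let $\tilde F(x):=F(x/\mu(x))$.

**Definition 3.** A smooth function $F$ on $\partial\mathbf K$ is *subordinate* if
$$|d\tilde F(v)|+|\nabla^2\tilde F(v,v)|\le C\,|v|_x\qquad(x\in\partial\mathbf K,\ \|v\|=1).\tag{2.1}$$
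We say that $h$ satisfies **(B)** if $\sigma D$ is subordinate for some polynomial $\sigma$ that is positive on $\partial\mathbf K$.

The $\sigma$ for which $\sigma D$ is subordinate form a vector space. Inequality (2.1) is a restriction only near $Z$.

### 2.2. Behavior at infinity

The next lemma adapts to infinity an argument used by Schulz [12] at a point of finite type. The splitting of the linear part also appears in [13, Theorem 1.3].

**Lemma 1.** *In suitable linear coordinates, a convex polynomial has the form $p=q(X_1,\dots,X_k)+\ell(X_{k+1},\dots,X_n)$ with $\ell$ linear. Here either $k=0$, or $q$ is convex and quasi-elliptic with nonnegative principal part.*

*Proof.* Let $p_0:=p-p(0)-\langle\nabla p(0),X\rangle\ge0$. By convexity, the sets $V_j:=\{v:\deg_tp_0(tv)\le j\}$ are subspaces. For $v\in V_0$, the polynomial $t\mapsto p_0(x+tv)$ is bounded, hence constant.

Choose a basis adapted to the flag $(V_j)$, with $e_{k+1},\dots,e_n$ spanning $V_0$. For $i\le k$, the degree $d_i$ of $p_0(te_i)$ is even and at least 2. Give $X_i$ the weight $1/d_i$. Convexity yields $0\le p_0\le C(1+\sum_{i\le k}X_i^{d_i})$, so no term of $p_0$ has weight above 1.

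The part $\bar p$ of weight 1 is a limit of rescalings of $p_0$, hence convex and nonnegative. Its zero set in $\mathbb R^k$ is convex and algebraic, so it is a subspace. It is invariant under the weighted dilations. If it is nonzero, it therefore contains some $v\neq0$ in the span of the $e_i$ with $d_i$ equal to a single value $d$. Then $v\in V_{d-1}$, contradicting the choice of basis. Restoring the affine terms in $X_1,\dots,X_k$ does not change the principal part. □

**Lemma 2.** *Let $h$ be quasi-elliptic. Then $h^2$ has a polynomial multiple $G$ with*
$$G(x)\ge c\|x\|^2,\qquad \nabla^2G(x)\succeq cI\tag{2.2}$$
*outside a compact set. If $h$ is elliptic, $G$ can be chosen so that its leading form has positive definite Hessian off the origin.*

*Proof.* The principal part of $H:=h^2$ is positive off the origin, so it contains an even power of each variable. We may thus take the weights to be $1/d_i$, with $d_i$ even, in such a way that $H$ has integer weight. In the elliptic case take all $d_i=2$.

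Fix an odd $J\ge\max_id_i$. For $i=1,\dots,n$ in turn, replace $H$ by
$$H_0^J+(H-H_0)^J,\qquad H_0:=H|_{X_i=0}.$$
This is a multiple of $H$. Its principal part is still positive off the origin, because $s+t>0$ implies $s^J+t^J>0$. Every exponent of $X_i$ in it is $0$ or at least $d_i$, and later steps preserve this. Let $m$ be the weight of the final $H$.

Put
$$\rho:=1+\sum_i(X_i^{d_i}+X_i^2),\qquad \mathcal N(v):=\sum_i(1+x_i^{d_i-2})v_i^2 .$$
Consider the estimates
$$|dS(v)|^2\le C\rho^{2m-1}\mathcal N(v),\qquad|\nabla^2S(v,v)|\le C\rho^{m-1}\mathcal N(v).\tag{2.3}$$
They hold for $S=\rho^m$, because $d\rho(v)^2\le C\rho\,\mathcal N(v)$. They also hold for each monomial of $H$. Indeed, for each differentiation in $X_i$ we can factor out $X_i^{d_i/2-1}$. What remains has weight at most $m-\frac12$ after one differentiation, and at most $m-1$ after two.

Let $R:=C_0\rho^m$ with $R\ge H$, and let $S:=R-H$. Then $S$ satisfies (2.3). Outside a compact set, $0\le S\le\theta R$ for some $\theta<1$. There, with constants independent of $k\ge2$,
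$$\nabla^2(R^k)(v,v)\ge ck\,\frac{R^k}{\rho}\mathcal N(v),\qquad|\nabla^2(S^k)(v,v)|\le Ck^2\theta^{k-2}\frac{R^k}{\rho}\mathcal N(v).$$
The polynomial $G:=R^k-S^k$ is a multiple of $H$. For large $k$ it satisfies $G\ge c\rho^{mk}$ and $\nabla^2G\succeq c\rho^{mk-1}I$ outside a compact set. This gives (2.2). In the elliptic case $\deg G=2mk$, and the last assertion follows. □

### 2.3. Behavior near the boundary

Let $h$ be a regular equation of $\mathbf K$. Let $p$ be smooth and zero on $\partial\mathbf K$, and put $F:=\langle\nabla p,X\rangle|_{\partial\mathbf K}$. For $p=\sigma h$ this is $F=\sigma D$. Near $\partial\mathbf K$ we can write $p=u\tilde F+u^2\varphi$ with $\varphi$ smooth. For $\|v\|=1$,
$$\nabla^2(u^2\varphi)(v,v)=2\varphi a^2+2u\varphi b^2+4ua\,d\varphi(v)+u^2\nabla^2\varphi(v,v),\tag{2.4}$$
and therefore
$$\nabla^2p(v,v)=\tilde Fb^2+2a\,d\tilde F(v)+u\nabla^2\tilde F(v,v)+O(a^2+|u|b^2+u^2).\tag{2.5}$$

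**Lemma 3.** *Let $p=\sigma h\ne0$, with $\sigma\in\mathbb R[X]$, be convex on $\mathbf K$. Then $F>0$ and $|d\tilde F(v)|\le C|v|_x$ on $\partial\mathbf K$. If $p$ is convex on a neighborhood of $\mathbf K$, then $F$ is subordinate.*

*Proof.* Convexity gives $p(0)<0$ and $F\ge-p(0)$. Let $x\in\partial\mathbf K$ and $\|v\|=1$. Homogeneity of $\mu$ and $\tilde F$ gives $\nabla^2p(v,x)=d\tilde F(v)+2\varphi a$. The Cauchy–Schwarz inequality for $\nabla^2p(x)$ and (2.5) yield
$$d\tilde F(v)^2\le C\big(|v|_x^2+|a|\,|d\tilde F(v)|\big),$$
which proves the first bound.

For the last assertion, apply (2.5) at $(1+t)x$. By homogeneity and the first bound,
$$0\le t(1+t)^{-2}\,\nabla^2\tilde F(x)(v,v)+C(|v|_x^2+t^2)$$
for small $t$ of either sign. Take $t=\pm c|v|_x$, or let $t\to0^\pm$ if $|v|_x=0$. □

For the converse we follow the scheme of [3, §4]: build a smooth convex function, then approximate it. Its Hessian is now singular on $Z$, so the approximation error must have a special form.

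**Lemma 4.** *Let $p_0\in C^\infty(\mathbb R^n)$ vanish on $\partial\mathbf K$, with $\langle\nabla p_0,X\rangle$ positive and subordinate there. Then some $e\in C^\infty(\mathbb R^n)$ has the following property. For each ball $\mathbf B$ there is $\epsilon>0$ such that, whenever $x\in\mathbf B$ and all derivatives of order at most 2 of $e'-e$ at $x$ are bounded by $\epsilon$,*
$$\nabla^2(p_0+h^2e')(x)\succeq0,$$
*and this matrix is positive definite if $x\notin Z$.*

*Proof.* 1. *A collar.* On a thin collar $\{|u|\le\delta\}$, (2.1) and (2.5) give
$$\nabla^2p_0(v,v)\ge cb^2-C(a^2+u^2)\qquad(\|v\|=1).$$
Let $\psi:=C_1-\|X\|^2$ be positive on the collar. Then
$$\nabla^2\Big(\frac{u^2}{\psi}\Big)(v,v)=\frac2\psi\Big(a-\frac{u\,d\psi(v)}\psi\Big)^2+\frac{2u^2}{\psi^2}+\frac{2ub^2}\psi\ \ge\ c(a^2+u^2)-C|u|b^2.$$
Choose $\Lambda$ large and then shrink $\delta$. The function $P_1:=p_0+\Lambda u^2/\psi$ then has positive radial derivative on the collar, and
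$$\nabla^2P_1(v,v)\ge c(a^2+b^2+u^2).\tag{2.6}$$

2. *Extension.* Take $\eta>0$ with $|P_1|>4\eta$ on $\{|u|=\delta\}$. Let $\mathbf K_t$ be the union of $\{u\le-\delta\}$ and the part of the collar where $P_1\le t$. Choose smooth functions as follows.

- $\chi$ is convex and nondecreasing, constant on $(-\infty,-3\eta]$, and the identity on $[-2\eta,\infty)$. Extend $\chi(P_1)$ inward by its constant value.
- $\kappa_1$ is 1 on $\mathbf K_{-2\eta}$ and 0 off $\mathbf K_{-\eta}$, while $\kappa_2$ is 1 on $\mathbf K_{2\eta}$ and 0 off $\mathbf K_{3\eta}$.
- $\Theta$ is convex, vanishes near $\mathbf K$, and has positive definite Hessian off the interior of $\mathbf K_{2\eta}$.

For the last one, take
$$\Theta(x)=\int_{S^{n-1}}\vartheta\big(\langle\omega,x\rangle-\max_{z\in\mathbf K}\langle\omega,z\rangle-\delta'\big)\,d\omega,$$
where $\delta'>0$ is small, $\vartheta=0$ on $(-\infty,0]$, and $\vartheta''>0$ on $(0,\infty)$. Put
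$$P:=\kappa_2\,\chi(P_1)+\lambda\kappa_1\|X\|^2+\Lambda'\Theta .$$
Choose $\lambda>0$ so small that $\nabla^2P_1$ dominates on $\mathbf K_{-\eta}\setminus\mathbf K_{-2\eta}$. Choose $\Lambda'$ so large that $\Lambda'\nabla^2\Theta$ dominates on $\mathbf K_{3\eta}\setminus\mathbf K_{2\eta}$. Then $\nabla^2P\succ0$ off $\partial\mathbf K$, and $P=P_1$ near $\partial\mathbf K$.

3. *Stability.* The function $e:=(P-p_0)/h^2$ is smooth. Near $\partial\mathbf K$, (2.4) bounds the Hessian of $h^2(e'-e)$ by $C\epsilon(a^2+b^2+u^2)$, which (2.6) absorbs. On the rest of $\mathbf B$, $\nabla^2P$ is uniformly positive definite. □

### 2.4. The characterization

**Theorem 5.** *Let $h$ be a regular equation of a convex body $\mathbf K$.*

(a) *Some nonzero polynomial multiple of $h$ is convex on a neighborhood of $\mathbf K$ if and only if (B) holds. It can then be chosen convex on any prescribed ball.*

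(b) *Some nonzero polynomial multiple $p$ of $h$ is convex on $\mathbb R^n$ if and only if (B) holds and $h$ is quasi-elliptic. Then $\mathbf K=\{p\le0\}$, and $p$ can be chosen with $\nabla^2p\succ0$ off $Z$.*

In particular, (B) does not depend on the choice of origin.

*Proof.* (a) Necessity is Lemma 3. For sufficiency, apply Lemma 4 to $p_0=\sigma h$ and approximate $e$ by a polynomial in $C^2(\mathbf B)$.

(b) Let $p$ be such a multiple. It vanishes on $\partial\mathbf K$ with positive radial derivative, so $\mathbf K=\{p\le0\}$. As $\mathbf K$ is bounded, $k=n$ in Lemma 1. Hence $p$ and its factor $h$ are quasi-elliptic. Condition (B) follows from (a).

Conversely, let $G$ be as in Lemma 2. Choose $T>0$ so that (2.2) holds on $\{G\ge T/2\}$ and $G\ge-T/2$ everywhere. Let $\mathbf B$ be a ball containing $\{G\le2T\}$. Take $e,\epsilon$ from Lemma 4 for $p_0=\sigma h$, and a polynomial $e_1$ within $\epsilon/2$ of $e$ in $C^2(\mathbf B)$. In the spirit of the high degree perturbations of [8], put
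$$p_1:=p_0+h^2e_1,\qquad p:=p_1+(G/T)^N.\tag{2.7}$$
On $\{G\ge T/2\}$, the last term has Hessian at least $cN(G/T)^{N-1}I$, with $c$ independent of $N$. There are three regions.

- On $\{G\le T/2\}$, the polynomial $(G/T)^N/h^2$ tends to zero uniformly with two derivatives. So Lemma 4 applies to $p$ for large $N$.
- On $\{T/2\le G\le2T\}\subset\mathbf B$, we have $\nabla^2p_1\succeq0$, so $\nabla^2p\succ0$.
- On $\{G\ge2T\}$, (2.2) gives $\|\nabla^2p_1\|\le C(G/T)^l$ for a fixed $l$. So $\nabla^2p\succ0$ for large $N$.

Thus $p$ has the required properties. □

Now let $\mathbf K$ be any semialgebraic convex body. Its boundary has pure dimension $n-1$. So the Zariski closure of $\partial\mathbf K$ is defined by a product $h_1\cdots h_s$ of distinct irreducible polynomials. Each $h_i$ vanishes on an $(n-1)$-dimensional part of $\partial\mathbf K$, and divides every polynomial that vanishes on $\partial\mathbf K$; see [2, Theorem 4.5.1].

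**Theorem 6.** *A semialgebraic convex body $\mathbf K$ has a concave description if and only if no $h_i$ vanishes in its interior and each $h_i$ is, up to sign and an affine change of coordinates, of one of two types:*

(i) *$q(X_1,\dots,X_{n-1})-X_n$, with $q$ a convex polynomial;*

(ii) *a regular equation, in $X_1,\dots,X_k$ with $2\le k\le n$, of a convex body in $\mathbb R^k$, which is quasi-elliptic and satisfies (B).*

*In that case $s$ polynomials suffice.*

*Proof.* 1. *Necessity.* The product of the nonzero $g_j$ vanishes on $\partial\mathbf K$. So $h_i$ divides some nonzero $p=-g_j$, which is negative on the interior of $\mathbf K$. Write $p=q+\ell$ as in Lemma 1. If $\ell\ne0$, then $p$ is irreducible and we are in case (i). Otherwise $h_i$ depends only on $X_1,\dots,X_k$. If $k=1$, then $h_i$ is affine, which is again case (i).

Let $k\ge2$. Then $\mathbf K':=\{p\le0\}\subset\mathbb R^k$ is a convex body with regular equation $p$. At a real zero of $h_i$ we have $\nabla p\ne0$, so $\nabla h_i$ and $p/h_i$ are nonzero there. Hence $\{h_i=0\}$ is nonempty, open and closed in the connected set $\partial\mathbf K'$. Thus $\pm h_i$ is a regular equation of $\mathbf K'$, and Theorem 5(b) gives (ii).

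2. *Sufficiency.* If $h_i$ is affine, let $p_i=\pm h_i$ be negative on the interior of $\mathbf K$. Otherwise, (i) or Theorem 5(b) provides a convex polynomial $p_i$ that takes negative values and has the same real zeros as $h_i$. It has constant sign on the interior of $\mathbf K$. If this sign were positive, a hyperplane would separate $\mathbf K$ from $\{p_i\le0\}$. It would contain $\partial\mathbf K\cap\{h_i=0\}$, forcing $h_i$ to be affine.

So $\mathbf K\subseteq\mathbf K'':=\bigcap_i\{p_i\le0\}$. The interior of $\mathbf K''$ is $\bigcap_i\{p_i<0\}$. It is connected, meets $\mathbf K$ and misses $\partial\mathbf K$. Hence $\mathbf K''=\mathbf K$. □

**Remark 7.** Both obstructions disappear for rational functions. *Every convex body with a regular equation equals $\{p\le0\}$ for a convex rational function $p$ without real poles.*

Indeed, $p_0:=hD/(D^2+h^2)$ has $\langle\nabla p_0,X\rangle=1$ on $\partial\mathbf K$, so Lemma 4 applies. Let $W:=h^2(1+\|X\|^2)^l$ and $G:=\|X\|^2W/(1+W)$. By Łojasiewicz's inequality, $1/|h|$ grows at most polynomially at infinity. So for large $l$, $G-\|X\|^2$ tends to zero at infinity with two derivatives, and (2.2) holds. The argument following (2.7) now applies unchanged.

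## 3. II. The condition at the flat points

### 3.1. Flat loci of dimension at most one

The rational function $\sigma=1/D$ would satisfy (B). The issue is to find a polynomial.

**Theorem 8.** *Let $h$ be a regular equation of a convex body whose flat locus $Z$ has dimension at most one. Then (B) holds.*

*Proof.* If $Z=\emptyset$, take $\sigma=1$. Otherwise let $A:=\mathbb R[X]$, let $I\subset A$ be the vanishing ideal of $Z$, and let $Z_{\mathbb C}$ be the complex zero set of $I$. By Łojasiewicz's inequality, there is $k\ge2$ with
$$\operatorname{dist}(x,Z)^{k-1}\le C|v|_x\qquad(x\in\partial\mathbf K,\ \|v\|=1).\tag{3.1}$$
Each curve in $Z_{\mathbb C}$ has infinitely many real points, and $\nabla\mu$ is injective on $\partial\mathbf K$. So for generic $\xi\in\mathbb R^n$, the function $\theta:=\langle\xi,\nabla h\rangle/D$ is nonconstant on each of these curves.

Let $\Omega$ be the module of polynomial one-forms. Put
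$$\omega:=D^2d\theta\in\Omega,\qquad M:=\Omega/(A\omega+I^k\Omega).$$
The differential induces a derivation $\delta:A\to M$, which kills $I^{k+1}$.

1. *If $\delta F=0$, then $F$ is subordinate.* We have $\tilde\theta=\partial_\xi\mu$. Pulling back by $x\mapsto x/\mu(x)$ gives
$$d\tilde F=\alpha\,d(\partial_\xi\mu)+\beta,$$
with $\alpha$ smooth. On $\partial\mathbf K$, the form $\beta$ and its first derivatives are $O(\operatorname{dist}(x,Z)^{k-1})$, so (3.1) controls them. Next, $|d(\partial_\xi\mu)(v)|=|\nabla^2\mu(\xi,v)|\le Cb$. Finally,
$$|\nabla^2(\partial_\xi\mu)(v,v)|=|\partial_\xi(\nabla^2\mu(v,v))|\le Cb.$$
This is the standard bound $|\nabla\phi|\le C\sqrt\phi$ on compact sets for a nonnegative $C^2$ function, applied to $\phi=\nabla^2\mu(v,v)$ uniformly in $\|v\|=1$. These estimates give (2.1).

2. *Solving $\delta F=0$ away from finitely many points.* Choose a multiple $E\in A$ of $D$ that vanishes at the isolated and singular points of $Z_{\mathbb C}$ and at the critical points of $\theta$ on it, but on none of its curves. A subscript $E$ denotes localization at $E$.

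The algebra $(A/I)_E$ is étale over $\mathbb R[\theta]$. By the infinitesimal lifting property, the quotient map $(A/I^{k+1})_E\to(A/I)_E$ has a section $\pi$ of $\mathbb R[\theta]$-algebras. The map $\delta\circ\pi$ is a derivation into $M_E$ that kills $\theta$. By étaleness it is zero.

Write $\pi(X_i)=X_i+r_i/E^{l}$ with $r_i\in I$. By Taylor's formula, for $U\in A$,
$$\pi(U)=\sum_{|\gamma|\le k}\frac{\partial^\gamma U\; r^\gamma}{\gamma!\,E^{l|\gamma|}}.\tag{3.2}$$
If $Z$ is finite, the localized rings are zero and we take $r_i=0$.

3. *Removing the denominators.* Since $M$ is Noetherian, some $E^{j_0}$ kills the kernel of $M\to M_E$. Put $j:=lk+j_0+1$. The set $V:=Z_{\mathbb C}\cap\{E=0\}$ is finite.

By Hermite interpolation, take $U_0\in A$ equal to 1 to high order at the real points of $V$, and to 0 to high order at its non-real points. Let $U:=U_0^2+E^{2N}$ with $N$ large. Then $U>0$ on $Z$.

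An ideal with finitely many complex zeros contains every polynomial vanishing to sufficiently high order at those zeros. The zeros of $D$ on $Z_{\mathbb C}$ are non-real points of $V$. So, if the orders are high enough,
$$U\in(D)+I^{k+1},\qquad \partial^\gamma U\equiv E^jU_\gamma\pmod{I^{k+1}}\quad(1\le|\gamma|\le k)$$
for some $U_\gamma\in A$. Define
$$F:=U+\sum_{1\le|\gamma|\le k}E^{\,j-l|\gamma|}\,U_\gamma\,r^\gamma/\gamma!\ \in A .$$
Then $F=U$ on $Z$ and $F\in(D)+I^{k+1}$. Differentiating shows that $\delta F=E^{j_0}\zeta$ for some $\zeta\in M$. By (3.2), $\delta F$ vanishes in $M_E$. Hence so does $\zeta$, and therefore $\delta F=E^{j_0}\zeta=0$ in $M$.

4. *Conclusion.* Subtracting an element of $I^{k+1}$, we may assume that $D$ divides $F$. Let $q_1,\dots,q_t$ generate $I$. For large $\Lambda$, the polynomial $F+\Lambda D(\sum_iq_i^2)^{k+1}$ is positive on $\partial\mathbf K$. It is divisible by $D$ and killed by $\delta$. By step 1, (B) holds. □

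As $\dim Z\le n-2$, we obtain:

**Corollary 9.** *For $n\le3$, condition (B) can be deleted from Theorems 5 and 6. In particular, a convex body in $\mathbb R^2$ or $\mathbb R^3$ with an irreducible regular equation $h$ has a concave description if and only if $h$ is quasi-elliptic.*

### 3.2. Examples

**Example 1.** Let $h=X_1^2+X_2^2+X_1^2X_2^2-1$. It is irreducible, and $D>0$ off the origin. The set
$$\mathbf K=\{h\le 0\}=\{\log(1+x_1^2)+\log(1+x_2^2)\le\log2\}\subset[-1,1]^2$$
is convex with positive curvature, because $\log(1+t^2)$ has positive second derivative on $(-1,1)$.

The leading form of a quasi-elliptic polynomial in two variables is either definite (equal weights) or a multiple of a power of a linear form (unequal weights). Here it is $X_1^2X_2^2$. So $\mathbf K$ has no concave description, although $h$ has a nonzero multiple that is convex on any given ball.

**Example 2.** For small $\epsilon>0$, $h_\epsilon:=h+\epsilon(X_1^4+X_2^4)$ is an elliptic regular equation of a convex body. So $\sigma_\epsilon h_\epsilon$ is convex for some polynomial $\sigma_\epsilon\ne0$. Necessarily $\deg\sigma_\epsilon\to\infty$ as $\epsilon\to0$. Otherwise a limit of normalized $\sigma_\epsilon$ would give a nonzero convex multiple of $h$. Thus Theorem 5(b) admits no degree bound in terms of $n$ and $\deg h$.

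### 3.3. Dimension four

On $\mathbb R^4$, with coordinates $X=(x,y,t,w)$, let
$$Q:=(x^2+y^2)^2+6(x^2+y^2)t^2+t^4+w^4,\qquad\ell:=1+x/2,\qquad h:=Q-\ell^4.$$

**Theorem 10.** *The polynomial $h$ is an irreducible, elliptic, regular equation of a convex body $\mathbf K\subset\mathbb R^4$. This body has no description (1.1) by polynomials that are concave on $\mathbf K$. The same holds in $\mathbb R^n$, $n>4$, with $w^4$ replaced by $w_1^4+\dots+w_{n-3}^4$.*

*Proof.* 1. *The body.* With $r=(x^2+y^2)^{1/2}$,
$$Q=\tfrac12(r+t)^4+\tfrac12(r-t)^4+w^4 .$$
This expression is convex in $(r,t,w)$ and nondecreasing in $r\ge0$. So $Q$ is convex, and $\nu:=Q^{1/4}$ is a norm with $\nu\ge|x|$.

It follows that $\{h\le0\}=\{\nu\le\ell\}$ is a convex body with gauge $\mu=\nu-x/2$. On its boundary $\nabla h=4\ell^3\nabla\mu\ne0$ and $D=4\ell^3$. The leading form $Q-x^4/16$ is positive definite.

Write $h=w^4-q(x,y,t)$. Since $q$ takes both signs, neither $q$ nor $-q$ is a square in $\mathbb R(x,y,t)$. So this binomial is irreducible.

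All of this also holds for $n>4$. For the remaining assertion, restriction to a coordinate subspace reduces that case to $n=4$.

2. *Flat directions.* Let $X\in\partial\mathbf K$ satisfy $x^2+y^2=t^2$, and put $\xi:=(x,y,-t,0)$. Then
$$Q(X+s\xi)=Q(X)+8t^4s^4 .$$
Hence $d\mu(\xi)=-x/2$, and $\xi$ lies in the kernel of $\nabla^2\mu(X)$. So does $X$, and $d\mu(X)=1$. Therefore
$$\tau(X):=\xi+\tfrac x2X$$
is tangent to $\partial\mathbf K$ and satisfies $|\tau|_X=0$.

3. *A complex line.* Suppose that a description by polynomials concave on $\mathbf K$ exists. Then $h$ divides a nonzero $g_j$, say $-g_j=\sigma h$. By Lemma 3, the polynomial $F:=4\sigma\ell^3$ is positive on $\partial\mathbf K$, and
$$\langle\nabla F,\tau\rangle=0\quad\text{on }\partial\mathbf K\cap\{x^2+y^2=t^2\}.\tag{3.3}$$
For small real $\alpha,\beta$, this surface contains the point
$$x=\alpha^2-\beta^2,\qquad y=2\alpha\beta,\qquad t=\alpha^2+\beta^2,\qquad w=(\ell^4-8t^4)^{1/4}.$$
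These functions are holomorphic near $(0,0)$, so (3.3) persists for small complex $\alpha,\beta$. Taking $\beta=\mathrm i\alpha$ shows that it holds near $s=0$ on the line
$$\gamma(s):=(s,\ \mathrm is,\ 0,\ 1+s/2).$$
On this line, $\tau(\gamma(s))=s(1+s/2)\,\gamma'(s)$. Hence the polynomial $F\circ\gamma$ is constant. But $F(\gamma(0))>0$, since $\gamma(0)\in\partial\mathbf K$, while $F(\gamma(-2))=0$, since $\ell(\gamma(-2))=0$. This is a contradiction. □

The projective map $X\mapsto X/\ell$ sends $\mathbf K$ onto $\{1-Q\ge0\}$, and $1-Q$ is concave. So, unlike having a SDr, having a concave description is not a projective invariant, even among bodies with elliptic regular equations.

## 4. III. SDr with a single moment matrix

A matrix polynomial is *s.o.s.* if it equals $W^TW$ for some matrix polynomial $W$. A polynomial $p$ is *sos-convex*, and $-p$ is *sos-concave*, if $\nabla^2p$ is s.o.s. In that case $p$ minus any of its tangent affine functions is s.o.s. [3, Lemma 8].

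The scalar case of the next lemma is due to Scheiderer [9]. We use the following consequence of the theorems of Schmüdgen [11] and of Scherer and Hol [10]. If $B$ is a finitely generated $\mathbb R$-algebra whose set of real points is compact, then every symmetric matrix over $B$ that is positive definite at all real points equals $W^TW$ for a matrix $W$ over $B$.

**Lemma 11.** *Let $q$ be a form of degree $2d>0$, and $H$ a symmetric matrix of forms of degree $2e$, both positive definite off the origin. Then $q^NH$ is s.o.s. for all large $N$.*

*Proof.* Let $B$ be the degree zero part of $\mathbb R[X][1/q]$. Its real points form the real projective space, which is compact.

Introduce vector variables $w_\alpha$ for $|\alpha|=e$. Choose a quadratic form $M_0(w)$ with constant coefficients that becomes $v^THv$ under the substitution $w_\alpha=X^\alpha v$. With $dj\ge e$, let
$$M_1(w):=\frac{\|X\|^{2dj-2e}}{q^j}\sum_{\alpha,\beta}\|X^\alpha w_\beta-X^\beta w_\alpha\|^2 .$$
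This nonnegative quadratic form has coefficients in $B$. At each real point, it vanishes exactly on the vectors $(X^\alpha v)_\alpha$, and $M_0$ is positive on the nonzero ones. By compactness, $M_0+\Lambda M_1$ is everywhere positive definite for large $\Lambda$. It is therefore a sum of squares of linear forms over $B$.

Substitute $w_\alpha=X^\alpha v$ and clear denominators. This proves the claim for large even $N$. For odd $N$, apply the same argument to $qH$. □

**Theorem 12.** *Let $h$ be an elliptic regular equation of a convex body $\mathbf K\subset\mathbb R^n$ whose boundary has positive curvature everywhere. Then $\mathbf K=\{g\ge0\}$ for an sos-concave multiple $g$ of $h$. For this description $L_f$ is s.o.s. for every linear $f$, and (1.2) holds with $m=1$.*

*Proof.* Here $Z=\emptyset$, so Theorem 5(b) gives a multiple $p$ of $h$ with $\mathbf K=\{p\le0\}$ and $\nabla^2p\succ0$ everywhere. By Lemma 2, and with $N$ large in (2.7), the leading form of $p$ has positive definite Hessian off the origin.

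Choose $C_0>0$ with $q:=p+C_0>0$ on $\mathbb R^n$. The homogenizations of $q$ and $\nabla^2p$ are positive definite off the origin. By Lemma 11, $q^N\nabla^2p$ and $q^{N-1}$ are s.o.s. for large $N$. Put $g:=C_0^{N+1}-q^{N+1}$. It is a multiple of $p$, we have $\mathbf K=\{g\ge0\}$, and
$$-\nabla^2g=(N+1)\,q^N\nabla^2p+N(N+1)\,q^{N-1}\nabla p\,\nabla p^T$$
is s.o.s. The remaining assertions follow from [3, Lemma 8] and [6, Theorem 8]. □

**Remark 13.** The curvature hypothesis cannot be dropped, even when a concave description exists. Let $Q(X')$ be a positive definite convex form of degree $d$ that is not s.o.s. [1], and let $h=Q(X')+X_n^d-1$.

Suppose that $\sigma h\neq0$ is sos-convex. Subtracting its tangent function at $(0,1)$ and setting $X_n=1$ shows that $\sigma(X',1)Q(X')$ is s.o.s. Then so is its lowest degree part $\sigma(0,1)Q$. This is impossible, because $\sigma(0,1)>0$ by Lemma 3.

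## 5. Conclusion

Whether a convex body has a concave description is determined by the irreducible equations of its boundary. For a nonsingular boundary in dimension at most three, the only requirement is quasi-ellipticity. From dimension four on, the complex geometry of the flat locus gives a second obstruction.

We leave two questions open. The first is whether (B) can always be decided from the complex curves in the Zariski closure of $Z$ along which the Gauss map is constant, as Theorem 10 suggests. The second is whether Theorem 12 extends from elliptic to quasi-elliptic equations.

## References

[1] G. Blekherman. Convex forms that are not sums of squares, arXiv:0910.0656 (2009).

[2] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J.W. Helton, J. Nie. Semidefinite representation of convex sets, Math. Programming **122** (2010), 21–64.

[4] A.-K. Herbig, J.D. McNeal. Convex defining functions for convex domains, J. Geom. Anal. **22** (2012), 433–454.

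[5] K. Kurdyka, S. Spodzieja. Convexifying positive polynomials and sums of squares approximation, SIAM J. Optim. **25** (2015), 2512–2536.

[6] J.B. Lasserre. Convex sets with semidefinite representation, Math. Programming **120** (2009), 457–477.

[7] J.B. Lasserre. Convexity in semialgebraic geometry and polynomial optimization, SIAM J. Optim. **19** (2009), 1995–2014.

[8] J.B. Lasserre, T. Netzer. SOS approximations of nonnegative polynomials via simple high degree perturbations, Math. Z. **256** (2007), 99–112.

[9] C. Scheiderer. A Positivstellensatz for projective real varieties, Manuscripta Math. **138** (2012), 73–88.

[10] C.W. Scherer, C.W.J. Hol. Matrix sum-of-squares relaxations for robust semi-definite programs, Math. Programming **107** (2006), 189–211.

[11] K. Schmüdgen. The $K$-moment problem for compact semi-algebraic sets, Math. Ann. **289** (1991), 203–206.

[12] H. Schulz. Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms, Indiana Univ. Math. J. **40** (1991), 1267–1275.

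[13] L. Slot, D. Steurer, M. Wiedmer. Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440 (2025).
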